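# LIFTING ARBITRARY PROPER COVERS TO FACETS OF THE COMPLEMENTARITY KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

De Farias, Johnson, and Nemhauser derived explicit facets of the complementarity knapsack polytope from two extreme kinds of covers. We derive an explicit facet from every *proper* cover, that is, every cover whose weight drops below the capacity when some item is exchanged for the lightest item of its special ordered set. Both of their families are special cases. With $d$ variables in $m$ sets, the facet is computed in $O(d\log m)$ operations. It results from every lifting order that starts with all the lightest items that permit such an exchange. If just one of these items is postponed, lifting is NP-hard. The facet extends to an explicit family of facets, with one parameter per set. Finally, we determine the scope of their theorem that variables need only be fixed at 0 in sequential lifting. Among downward-closed restrictions on the support, it holds for all knapsack data exactly when the restriction is given by a conflict graph.

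*Key words.* Knapsack problem, complementarity, facet, lifting.

## 1. Introduction

Let $M=\{1,\dots,m\}$, and let $N_i=\{1,\dots,n_i\}$ for $i\in M$. We consider the complementarity knapsack problem (CKP), in which a linear function is maximized subject to

$$\sum_{i\in M}\sum_{j\in N_i}a_{ij}x_{ij}\le b,\tag{1}$$

$$x_{ij}x_{ij'}=0,\qquad j,j'\in N_i,\ j\ne j',\ i\in M,\tag{2}$$

$$0\le x_{ij}\le 1,\qquad j\in N_i,\ i\in M.\tag{3}$$

For each $i$, the variables $x_{ij}$ form a special ordered set in the sense of Beale and Tomlin (1970), which we call *set $i$*. The problem goes back to Ibaraki et al. (1978) and is NP-hard (Ibaraki 1980).

Its polyhedral study was begun by de Farias, Johnson, and Nemhauser (2002), whom we cite as DJN. They introduced cover inequalities and lifted them to explicit facets in two cases. In their Theorem 1, every item of the cover is the heaviest of its set. In their Theorem 2, every item but one is the lightest of its set. Their Theorem 3 says that sequential lifting gains nothing from fixing variables at positive values.

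De Farias, Kozyreff, and Zhao (2014) extended both families to general covers as valid inequalities and used them successfully in branch-and-cut. Their facet conditions still require the two extreme kinds of covers. Del Pia, Linderoth, and Zhu (2022) proved that separating these inequalities is NP-complete. They also found three families based on packs, with facet conditions that require the pack to consist of lightest items.

We remove the restriction on the position of the cover items in their sets. We keep only the hypothesis, common to both theorems of DJN, that the cover is proper (Definition 1). Our main result, Theorem 1, gives a facet in closed form for every such cover. It also settles exactly when the first inequality of de Farias et al. (2014) defines a facet.

Our method is superadditive lifting, due to Wolsey (1977) and Gu et al. (2000). The staircase function (5) below is familiar from flow covers and from knapsacks with one continuous variable (Gu et al. 1999, Marchand and Wolsey 1999). Reading several facets off the lines that support a lifting function is also an idea of Gu et al. (1999). Angulo et al. (2015) use superadditive approximations for a related model with binary variables and generalized upper bounds. The difficulty in CKP is that a lifted variable excludes the variables of its set that are already in the inequality, so that each set has its own lifting function. We show that these different functions can all be used together, without approximation.

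We write $S$ for the set of solutions of (1)–(3), $PS=\operatorname{conv}(S)$, and $d=\sum_i n_i$. The pair $(i,j)$ is written $ij$ and called an item. Set difference is denoted by a minus sign, and $v(J)=\sum_{i\in J}v_i$. Throughout we make the following assumption.

**ASSUMPTION 1.** $b\ge a_{i1}\ge\dots\ge a_{in_i}>0$ for all $i\in M$.

Then $PS$ contains the origin and the unit vectors, and so it is full-dimensional. To *lift* a variable fixed at 0 is to release it and give it the largest coefficient that preserves validity. We will use the following standard fact.

**PROPOSITION 1.** *If $\alpha x\le\beta$ defines a facet of $PS$, $\beta>0$, and $\alpha'x\le\beta$ is valid with $\alpha'\ge\alpha$, then $\alpha'=\alpha$.*

PROOF. If $\alpha'_{ij}>\alpha_{ij}$, the facet spans the hyperplane $x_{ij}=0$, which contains the origin. This contradicts $\beta>0$. □

In §2 we define the lifting functions. In §3 we prove Theorem 1 and extend it to a larger family of facets. In §4 we show that lifting in an unrestricted order is NP-hard. In §5 we extend Theorem 3 of DJN to all conflict graphs, and show that it fails for every other downward-closed restriction on the support. Open questions are in §6.

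## 2. Covers and their lifting functions

**DEFINITION 1.** Let $M_C\subseteq M$, let $C=\{ir_i:i\in M_C\}$, and put $c_i=a_{ir_i}$. The set $C$ is a *cover* if $\lambda=c(M_C)-b>0$. Its *cover inequality* is

$$\sum_{i\in M_C}c_ix_{ir_i}\le b.\tag{4}$$

For $i\in M_C$ let $\rho_i=c_i-\lambda-a_{in_i}$, and let $K=\{i\in M_C:\rho_i>0\}$. The cover is *proper* if $K\neq\emptyset$. □

For $i\in K$, let $y^i$ be the incidence vector of $(C-ir_i)\cup\{in_i\}$. It belongs to $S$ and has slack $\rho_i$ in (1). Properness is condition (12) of DJN. Without it, the inequality of Theorem 1 below would be implied by (1). In this section and the next, $C$ is a fixed proper cover.

For $J\subseteq K$, let $R_k(J)$ be the sum of the $k$ largest numbers $\rho_i$, $i\in J$. Here $R_0(J)=0$, and $R_k(J)=\rho(J)$ for $k\ge|J|$. Define

$$\varphi_J(z)=\min_{0\le k\le|J|}\max\{(k-1)\lambda,\ z-R_k(J)\}.\tag{5}$$

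The superadditivity of functions of this type is known. We include a proof for completeness.

**PROPOSITION 2.** *Let $L\subseteq J\subseteq K$.*

(a) *$\varphi_J(z)=\max\{-\lambda,z\}$ for $z\le0$, and $0\le\varphi_J(z)\le z$ for $z\ge0$.*

(b) *$\varphi_J\le\varphi_L$.*

(c) *$\varphi_J(z)+\varphi_J(z')\le\varphi_J(z+z')$ for $z,z'\ge0$.*

PROOF. The term $k=0$ of (5) is $\max\{-\lambda,z\}$, and the other terms are nonnegative. This gives (a). Part (b) follows from $R_k(J)\ge R_k(L)$.

For $v\ge0$ let $G(v)=v+R_{\lceil v/\lambda\rceil}(J)$. We have $\varphi_J(z)\ge v$ iff $z\ge v+R_k(J)$ for every $k\le |J|$ with $(k-1)\lambda<v$, that is, iff $z\ge G(v)$. The sequence $R_k(J)$ is nondecreasing and subadditive in $k$, so $G$ is subadditive. With $v=\varphi_J(z)$ and $v'=\varphi_J(z')$ we obtain $z+z'\ge G(v)+G(v')\ge G(v+v')$. This proves (c). □

For $i\in M_C$ let $q_i=|K-i|$, and for $0\le k\le q_i$ let

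$$R_{ik}=R_k(K-i),\qquad h_{ik}=c_i+(k-1)\lambda,\qquad w_{ik}=h_{ik}+R_{ik}.$$

With set $i$ we associate the function

$$F_i(u)=c_i+\varphi_{K-i}(u-c_i)=\min_{0\le k\le q_i}\max\{h_{ik},\ u-R_{ik}\}.\tag{6}$$

Term $k$ of (6) equals $h_{ik}$ for $u\le w_{ik}$ and $u-R_{ik}$ for $u\ge w_{ik}$. Also, $w_{i,k+1}>w_{ik}+\lambda$. Hence $F_i$ alternates between two kinds of pieces:

- On *flat $k$*, $F_i(u)=h_{ik}$. Flat $0$ is $(-\infty,w_{i0}]$, and flat $k\ge1$ is $[w_{i,k-1}+\lambda,\ w_{ik}]$.
- On *ramp $k$*, $F_i(u)=u-R_{ik}$. Ramp $k<q_i$ is $[w_{ik},\ w_{ik}+\lambda]$, and ramp $q_i$ is $[w_{iq_i},\infty)$.

By Proposition 2(a), $F_i(u)\ge\min\{u,c_i\}$. For $j\in N_i$ and $t\ge0$, define

$$\pi_{ij}(t)=a_{ij}\min_{0<u\le a_{ij}}\frac{t+F_i(u)}{u}.\tag{7}$$

A number $u$ that attains this minimum is a *minimizer for $(ij,t)$*. For $u>0$, the ratio in (7) is strictly decreasing on each flat, and

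$$\frac{t+F_i(u)}{u}=1+\frac{t-R_{ik}}{u}\qquad\text{on ramp }k.\tag{8}$$

**PROPOSITION 3.** *Let $i\in M_C$, $j\in N_i$, and $t\ge0$.*

(a) *The set $\{a_{ij}\}\cup\{w_{ik}:k\ge1,\ w_{ik}<a_{ij}\}$ contains a minimizer for $(ij,t)$. In particular, $\pi_{ij}$ is the minimum of at most $q_i+1$ affine functions of $t$.*

(b) *If $j\ge r_i$, then $\pi_{ij}(t)=t+\max\{a_{ij},c_i-\lambda\}$.*

(c) *With a minimum over an empty range read as $+\infty$,*

$$\pi_{ij}(0)=\min\left\{\max\{a_{ij},c_i-\lambda\},\ \min_{1\le k\le q_i}h_{ik}\max\left\{1,\frac{a_{ij}}{w_{ik}}\right\}\right\}.\tag{9}$$

PROOF. The ratio in (7) is continuous, and it is monotone on each flat and each ramp. It can increase only on ramps $k\ge1$. So its minimum is attained at $a_{ij}$ or at the left end of such a ramp, which proves (a).

If $j\ge r_i$, then $a_{ij}\le c_i<w_{ik}$ for all $k\ge1$. Thus $a_{ij}$ is a minimizer, and (b) follows from Proposition 2(a).

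For (c), substitute (6) into (7) and exchange the two minima. The best $u$ is $a_{ij}$ for $k=0$, and $\min\{a_{ij},w_{ik}\}$ for $k\ge1$. □

Let $T_i$ consist of $0$ and all positive breakpoints of $\pi_{i1},\dots,\pi_{in_i}$. This finite set can be read off Proposition 3(a). At a breakpoint $t$ of $\pi_{ij}$, there are at least two minimizers for $(ij,t)$. For $t>R_{iq_i}$ the ratio in (7) is strictly decreasing, by (8). Therefore

$$T_i\subseteq[0,R_{iq_i}].\tag{10}$$

**EXAMPLE 1.** Let (1) be

$$(11x_{11}+6x_{12}+x_{13})+(5x_{21}+x_{22})+(3x_{31}+x_{32})+(18x_{41}+11x_{42}+6x_{43})+2x_{51}\le21,$$

and let $C=\{12,21,31,43,51\}$. Then $\lambda=1$, $K=\{1,2,3\}$, and $(\rho_1,\rho_2,\rho_3)=(4,3,1)$. The pairs $(w_{ik},h_{ik})$ with $k\geq1$ are $(9,6),(11,7)$ for set 1, and $(10,6),(14,7),(16,8)$ for set 4. Hence

$$\pi_{11}(t)=t+7,\qquad \pi_{41}(t)=\min\{\tfrac98(t+8),\ t+10\},\qquad \pi_{42}(t)=\min\{\tfrac{11}{10}(t+6),\ t+7\}.$$

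So $T_4=\{0,4,8\}$, and $T_i=\{0\}$ for $i\ne4$. □

## 3. Facet-defining inequalities derived from proper covers

In this section we study the inequalities

$$\sum_{i\in M_C}\sum_{j\in N_i}\pi_{ij}(\tau_i)\,x_{ij}\le b+\sum_{i\in M_C}\tau_i.\tag{11}$$

We first prove that they are valid. We then construct points that satisfy them at equality, and use these points to prove Theorems 1 and 2.

**PROPOSITION 4.** *Inequality (11) is valid for $PS$ for every $\tau\ge0$.*

PROOF. Let $x\in S$. For each $i\in M_C$, choose $j$ such that $x_{ij'}=0$ for all $j'\ne j$, and put

$$z_i=a_{ij}x_{ij}-c_i,\qquad v_i=\pi_{ij}(\tau_i)x_{ij}-\tau_i-c_i.$$

By (1), $z(M_C)\le-\lambda$. We must show that $v(M_C)\le-\lambda$.

Taking $u=a_{ij}x_{ij}$ in (7), or using $F_i(0)\ge0$ if $x_{ij}=0$, we obtain

$$v_i\le\varphi_{K-i}(z_i)\le\max\{-\lambda,z_i\}.\tag{12}$$

Taking $u=a_{ij}$ instead gives

$$\pi_{ij}(\tau_i)\le\tau_i+\max\{a_{ij},c_i-\lambda\}\le\tau_i+a_{ij}+\max\{\rho_i,0\}.$$

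Since $0\le x_{ij}\le1$, it follows that

$$v_i\le z_i+\max\{\rho_i,0\}.\tag{13}$$

Let $L=\{i:v_i>z_i\}$ and $H=\{i:z_i>0\}$. By (13), $L\subseteq K$. By (12), $L\cap H=\emptyset$, and $v_i\le-\lambda$ for $i\in L$. Every $i\notin L\cup H$ has $v_i\le z_i\le0$.

Now $L\subseteq K-i$ for every $i\in H$. So the single function $\varphi_L$ bounds the functions of all the sets in $H$, and (12) and Proposition 2 give

$$v(H)\le\sum_{i\in H}\varphi_L(z_i)\le\varphi_L(z(H))\le\max\{(|L|-1)\lambda,\ z(H)-\rho(L)\}.$$

This also holds for $H=\emptyset$, because $\varphi_L(0)=0$.

If $v(H)\le(|L|-1)\lambda$, then $v(M_C)\le v(H)+v(L)\le-\lambda$. Otherwise $v(H)\le z(H)-\rho(L)$. Since $v(L)\le z(L)+\rho(L)$ by (13), we then have $v(M_C)\le z(M_C)\le-\lambda$. □

Order $K$ by nonincreasing $\rho_i$, breaking ties arbitrarily, and let $g$ be its last element. Let $L_{ik}$ consist of the first $k$ elements of $K-i$, so that $\rho(L_{ik})=R_{ik}$. Fix a set $Z$ with $g\in Z\subseteq M_C$. Since $\rho_g>0$, we have $c(Z)\ge c_g>\lambda$. Theorem 1 will be the case $Z=M_C$.

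**DEFINITION 2.** An inequality $\alpha x\le\beta$, valid or not, is *anchored at $(C,Z)$* if

$$\alpha_{ir_i}=c_i\ \ (i\in Z),\qquad \beta=\sum_{i\in M_C}\alpha_{ir_i}-\lambda,\qquad \alpha_{in_i}=\alpha_{ir_i}-\lambda\ \ (i\in K).$$

Its *shifts* are the numbers $\tau_i=\alpha_{ir_i}-c_i$, $i\in M_C$. Thus $\beta=b+\tau(M_C)$. □

To interpret this, fix $x_{ir_i}=1$ for $i\in M_C-Z$, and fix all variables outside $C$ at 0. The first two conditions say that the inequality then becomes the cover inequality

$$\sum_{i\in Z}c_ix_{ir_i}\le c(Z)-\lambda.\tag{14}$$

The third says that it is tight at the points $y^i$, $i\in K$. By Proposition 3(b), inequality (11) is anchored at $(C,Z)$, with shifts $\tau$, whenever $\tau$ vanishes on $Z$.

Call $u>0$ *reachable* for $i\in M_C$ if there are $k\in\{0,\dots,q_i\}$ and a number $s$ such that

$$0\le s\le c(Z-L_{ik}-i),\qquad u\le w_{ik}+s,\qquad F_i(u)=h_{ik}+s.$$

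**LEMMA 1.** *Let $u\le a_{ij}$ be reachable for $i$. Then there is a point $x\in S$ such that every inequality anchored at $(C,Z)$ satisfies*

$$\alpha x-\beta=\alpha_{ij}\frac{u}{a_{ij}}-\tau_i-F_i(u).$$

PROOF. Put $x_{ij}=u/a_{ij}$. Put $x_{ln_l}=1$ for $l\in L_{ik}$ and $x_{lr_l}=1$ for $l\in M_C-L_{ik}-i$. All other variables are 0. Then lower the variables $x_{lr_l}$, $l\in Z-L_{ik}-i$, so as to remove total weight $s$. The weight of $x$ is

$$u+(b+\lambda-c_i)-(k\lambda+R_{ik})-s=b+u-w_{ik}-s\le b,$$

so $x\in S$. Moreover,

$$\alpha x=\alpha_{ij}\frac u{a_{ij}}+(\beta+\lambda-\alpha_{ir_i})-k\lambda-s=\beta+\alpha_{ij}\frac u{a_{ij}}-\tau_i-(h_{ik}+s).\qquad\square$$

**LEMMA 2.** (a) *If $i\in Z$, then $(ij,0)$ has a reachable minimizer for every $j\in N_i$.*

(b) *If $i\in M_C-Z$, then every $u$ with $0<u\le w_{iq_i}+c(Z-K)$ is reachable for $i$.*

PROOF. A positive $u$ on a flat is reachable, with $s=0$. A positive $u$ on ramp $k$ is reachable provided that $s=u-w_{ik}$ is at most $c(Z-L_{ik}-i)$.

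(a) For $t=0$, the ratio (8) is constant on ramp 0 and strictly increasing on the other ramps. So a minimizer that lies on no flat lies on ramp 0. If $w_{i0}>0$, we may replace it by $w_{i0}$, which lies on flat 0. If $w_{i0}\le0$, all small $u>0$ are minimizers. They are reachable because $s=u+\lambda-c_i<c(Z)-c_i$ for small $u$.

(b) Here $i\ne g$. On a ramp $k<q_i$ we have $g\in Z-L_{ik}-i$ and $s\le\lambda<c_g$. On ramp $q_i$ we have $Z-L_{iq_i}-i=Z-K$. □

By Lemma 2(b), all of $(0,a_{i1}]$ is reachable for every $i\in M_C-Z$ if

$$a_{i1}\le w_{iq_i}+c(Z-K)\qquad\text{for all }i\in M_C-Z.\tag{15}$$

This condition is vacuous when $Z=M_C$.

**PROPOSITION 5.** *Assume (15), and let $\alpha x\le\beta$ be valid and anchored at $(C,Z)$, with shifts $\tau$. Then $\tau\ge0$, and every coefficient of $\alpha$ is at most the corresponding coefficient of (11).*

PROOF. The shifts vanish on $Z$. For $i\in M_C-Z$, choose $u$ with $\max\{0,c_i-\lambda\}<u<c_i$. Then $u$ is reachable and $F_i(u)=u$. Lemma 1 with $j=r_i$ gives $(c_i+\tau_i)u/c_i\le\tau_i+u$, and hence $\tau_i\ge0$.

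By Lemma 2 and (15), each $(ij,\tau_i)$ with $i\in M_C$ has a reachable minimizer. Applying Lemma 1 to it gives $\alpha_{ij}\le\pi_{ij}(\tau_i)$.

Finally, let $i\notin M_C$. The tight point $y^g$ has slack in (1), so it stays in $S$ when $x_{ij}$ is raised slightly. Thus $\alpha_{ij}\le0$. □

**PROPOSITION 6.** *Assume that (15) holds or that $Z\not\subseteq K$. If $\tau_i=0$ for $i\in Z$ and $\tau_i\in T_i$ for $i\in M_C-Z$, then (11) defines a facet of $PS$.*

PROOF. We first establish two claims.

(A) Every $(ij,\tau_i)$ with $i\in M_C$ has a reachable minimizer.

(B) For every $i\in M_C-Z$, some $(ij,\tau_i)$ has two distinct reachable minimizers.

For $i\in Z$, (A) is Lemma 2(a). Let $i\in M_C-Z$. Some $(ij,\tau_i)$ has two distinct minimizers. If $\tau_i>0$, this is because $\tau_i$ is a breakpoint. If $\tau_i=0$, every $u$ with $\max\{0,c_i-\lambda\}<u\le c_i$ is a minimizer for $(ir_i,0)$. So it suffices to show that any $(ij,\tau_i)$ with an unreachable minimizer $u$ also has two reachable ones.

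If such a $u$ exists, then (15) fails, and so $c(Z-K)>0$. By Lemma 2(b), $u>w_{iq_i}$, and $w_{iq_i}>0$ because $q_i\ge1$. The ratio (8) therefore cannot be strictly increasing on ramp $q_i$. By (10) it is constant there. Hence all points of $[w_{iq_i},u]$ are minimizers, and those near $w_{iq_i}$ are reachable. This proves (A) and (B).

Write (11) as $\alpha x\le\beta$, and let $\Phi$ be the face that it defines. This face contains $y^g$ and does not contain the origin. Let $\alpha'x=\beta'$ hold on $\Phi$. We show that $(\alpha',\beta')$ is a multiple of $(\alpha,\beta)$.

Fix the variables as for (14). Since $0<\lambda<c(Z)$, the points of $[0,1]^Z$ that are tight for (14) affinely span a hyperplane of $\mathbb R^Z$. They all give points of $\Phi$. After subtracting a multiple of $(\alpha,\beta)$, we may thus assume that

$$\alpha'_{ir_i}=0\ \ (i\in Z),\qquad\beta'=\sum_{i\in M_C}\alpha'_{ir_i}.$$

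The points $y^i\in\Phi$ now give $\alpha'_{in_i}=\alpha'_{ir_i}$ for $i\in K$. Raising $x_{ij}$ slightly in $y^g$ gives $\alpha'_{ij}=0$ for $i\notin M_C$.

It follows that $(\alpha+\alpha')x\le\beta+\beta'$ is also anchored at $(C,Z)$. Let $u$ be a reachable minimizer for $(ij,\tau_i)$. The point given by Lemma 1 lies in $\Phi$. Applying the lemma to both anchored inequalities and subtracting, we get

$$\alpha'_{ij}\,\frac{u}{a_{ij}}=\alpha'_{ir_i}.$$

With (B), this yields $\alpha'_{ir_i}=0$ for $i\in M_C-Z$ as well. With (A), it then yields $\alpha'_{ij}=0$ for all $i\in M_C$ and $j\in N_i$. So $(\alpha',\beta')=0$. □

We can now state the main result. Recall that $R_{ik}$ is the sum of the $k$ largest numbers $\rho_l$, $l\in K-i$.

**THEOREM 1.** *Let $C$ be any proper cover. For $i\in M_C$ and $j\in N_i$, let $\alpha^*_{ij}$ be the smallest of the numbers*

$$\max\{a_{ij},c_i-\lambda\}\qquad\text{and}\qquad\bigl(c_i+(k-1)\lambda\bigr)\max\left\{1,\frac{a_{ij}}{c_i+(k-1)\lambda+R_{ik}}\right\},\quad 1\le k\le|K-i|.$$

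*Let $\alpha^*_{ij}=0$ for $i\notin M_C$. Then:*

(a) *The inequality $\alpha^*x\le b$ is valid and defines a facet of $PS$.*

(b) *If $\alpha x\le b$ is valid, with $\alpha_{ir_i}=c_i$ for $i\in M_C$ and $\alpha_{in_i}=c_i-\lambda$ for $i\in K$, then $\alpha\le\alpha^*$. If it also defines a facet, then $\alpha=\alpha^*$.*

(c) *Sequential lifting of (4) yields $\alpha^*x\le b$ in every order in which the variables $x_{in_i}$, $i\in K$, come first.*

(d) *The vector $\alpha^*$ can be computed with $O(d\log m)$ arithmetic operations and comparisons.*

PROOF. By (9), $\alpha^*x\le b$ is (11) with $\tau=0$. Take $Z=M_C$. Part (a) follows from Propositions 4 and 6, and part (b) from Propositions 5 and 1.

(c) Suppose that the coefficients found so far agree with $\alpha^*$, and that $x_{ij}$ is lifted next, with coefficient $\gamma$. By (a), $\gamma\ge\alpha^*_{ij}$. If $i\in K$ and $j=n_i$, the point $y^i$ gives $\gamma\le c_i-\lambda=\alpha^*_{ij}$. Otherwise, extend the lifted inequality by zero coefficients. The result is valid for $PS$, since $S$ is closed under setting coordinates to 0. So (b) applies and gives $\gamma\le\alpha^*_{ij}$.

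(d) Sort $K$ and store the partial sums of the $\rho_l$. Each $h_{ik}$ and $w_{ik}$ is then available in constant time. By Proposition 3(a), we need $F_i(a_{ij})$ and the least ratio $h_{ik}/w_{ik}$ over those $k\ge1$ with $w_{ik}<a_{ij}$. A binary search gives $F_i(a_{ij})$ and this range of $k$.

For $k\ge 1$, the ratio $h_{i,k+1}/w_{i,k+1}$ is a weighted mean, with positive weights, of $h_{ik}/w_{ik}$ and $\lambda/(w_{i,k+1}-w_{ik})$. The last quantity is nondecreasing in $k$. So once the ratios stop decreasing, they never decrease again, and a second binary search finds the least one. □

Theorem 1 contains both families of DJN.

- If $r_i=1$ for all $i\in M_C$, Proposition 3(b) gives $\alpha^*_{ij}=\max\{a_{ij},\,b-c(M_C-i)\}$. This is their Theorem 1.
- If $r_i=n_i$ for all $i\ne i'$, then $K=\{i'\}$. Set $i'$ has the coefficients $\max\{a_{i'j},\,b-c(M_C-i')\}$. Every other set has the coefficients $a_{in_i}\max\{1,a_{ij}/w_{i1}\}$, where $w_{i1}=b-\sum_{l\in M_C-i}a_{ln_l}$. This is their Theorem 2.

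The terms with $k\ge2$ play no part in either case.

For a general proper cover, de Farias et al. (2014, Theorem 3; see also Del Pia et al. 2022, Theorem 1) proved that

$$\sum_{i\in M_C}\Bigl(\sum_{j<r_i}c_ix_{ij}+\sum_{j\ge r_i}\max\{a_{ij},c_i-\lambda\}x_{ij}\Bigr)\le b\tag{16}$$

is valid, and that it defines a facet when every $r_i=1$. We obtain the exact condition.

**COROLLARY 1.** *For a proper cover, $\alpha^*x\le b$ dominates (16). Inequality (16) defines a facet iff $a_{i1}\le c_i+R_1(K-i)$ for all $i\in M_C$.*

PROOF. The coefficients with $j\ge r_i$ agree. For $j<r_i$, every term of (9) is at least $c_i$, and some term equals $c_i$ iff $a_{ij}\le c_i+R_1(K-i)$. Now apply Theorem 1(a) and (b). □

**EXAMPLE 2.** For the cover of Example 1, Theorem 1 gives the facet-defining inequality

$$(7x_{11}+6x_{12}+5x_{13})+(5x_{21}+4x_{22})+(3x_{31}+2x_{32})+(9x_{41}+\tfrac{33}{5}x_{42}+6x_{43})+2x_{51}\le21.\tag{17}$$

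Neither theorem of DJN applies to this cover. In (16), the coefficients $7$, $9$, and $33/5$ are all replaced by $6$. □

Positive shifts give further facets from the same cover, and the shifts of different sets can be chosen independently.

**THEOREM 2.** *Let $C$ be a proper cover, let $g$ minimize $\rho_i$ over $K$, and let $g\in Z\subseteq M_C$.*

(a) *Assume that (15) holds or that $Z\not\subseteq K$. Let $\tau\ge0$ vanish on $Z$. Then (11) defines a facet of $PS$ iff $\tau_i\in T_i$ for all $i\in M_C-Z$. This gives $\prod_{i\in M_C-Z}|T_i|$ distinct facets.*

(b) *If (15) holds, these are all the facet-defining inequalities anchored at $(C,Z)$.*

PROOF. All these inequalities give $x_{gr_g}$ the coefficient $c_g>0$, and $\tau$ can be recovered from their coefficients. So no two of them are proportional.

Sufficiency in (a) is Proposition 6. If $\tau_i\notin T_i$, then $\tau_i>0$ and every $\pi_{ij}$ is affine near $\tau_i$. Hence (11) is the average of the two valid inequalities obtained by replacing $\tau_i$ with $\tau_i\pm\varepsilon$, for small $\varepsilon>0$. As $PS$ is full-dimensional, (11) does not define a facet.

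Part (b) follows from Propositions 5 and 1 and part (a). □

Theorem 2 includes the facets in Theorems 5 and 6 of Del Pia et al. (2022). These come from a *maximal switching pack*. This is a set $\{in_i:i\in M_P\}$ with slack $\sigma>0$ in (1), such that $a_{i,n_i-1}-a_{in_i}>\sigma$ for each $i\in M_P$ with $n_i\ge2$. Choose one such index $g$, and exchange its item for item $n_g-1$ of the same set. The result is a proper cover with $K=\{g\}$, and $T_i=\{0,\sigma\}$ for the other indices with $n_i\ge2$.

Their first inequality takes all these shifts equal to $\sigma$, and their facet condition supplies an index with $n_i=1$, which we put in $Z$. Their second inequality takes one of these shifts equal to 0, and we put that index in $Z$. In both cases $Z\not\subseteq K$.

**EXAMPLE 3.** In Example 1 we have $g=3$, and $Z=\{3,5\}$ satisfies (15). So exactly three facet-defining inequalities are anchored at $(C,Z)$, those with $\tau_4=0,4,8$. The first is (17), and the second is

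$$(7x_{11}+6x_{12}+5x_{13})+(5x_{21}+4x_{22})+(3x_{31}+2x_{32})+(\tfrac{27}{2}x_{41}+11x_{42}+10x_{43})+2x_{51}\le25.\tag{18}$$

No ratio $\alpha_{ij}/a_{ij}$ in (18) equals $25/21$, so (18) is not a multiple of a lifting of (4) for any cover. In both (17) and (18), sets 1 and 4 each show three different ratios $\alpha_{ij}/a_{ij}$. In the three pack families of Del Pia et al. (2022), this happens in at most one set. So neither facet belongs to those families. □

## 4. The complexity of other lifting orders

For the 0–1 knapsack polytope, a minimal cover inequality can be lifted in any order in polynomial time when the other variables are fixed at 0 (Zemel 1989). The hardness result of Chen and Dai (2018) uses variables fixed at 1. For CKP, lifting is already hard with all variables fixed at 0, as soon as one of the variables named in Theorem 1(c) is postponed.

**THEOREM 3.** *Given rational data, a proper cover, and a lifting order, it is NP-hard to compute the sequentially lifted cover inequality. This holds even if every $n_i=2$, $|K|=2$, and the two variables $x_{in_i}$, $i\in K$, come first and last in the order.*

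PROOF. We reduce from SUBSET SUM (Garey and Johnson 1979), which asks whether some of the positive integers $s_1,\dots,s_n$ sum to the positive integer $W$. After discarding numbers larger than $W$ and scaling, we may assume $5\le s_i\le W$.

Let $c_i=2s_i/(s_i-4)$, and give set $i$ the weights $(c_i+s_i,\ c_i)$, for $i=1,\dots,n$. Add a set $A$ with weights $(4,1)$ and a set $B$ with weights $(W-1,1)$. Let

$$b=\sum_{i=1}^nc_i+W+2,\qquad C=\{i2:1\le i\le n\}\cup\{A1,B1\}.$$

Assumption 1 holds, $\lambda=1$, $K=\{A,B\}$, and $\rho_A=2$. Lift $x_{A2}$ first, then $x_{11},\dots,x_{n1}$, and finally $x_{B2}$.

Apply Theorem 1(c) to the instance without $x_{B2}$, in which $K=\{A\}$. Since $c_i(c_i+s_i)/(c_i+2)=c_i+s_i/2$, the inequality before the last step is

$$\ell(x)=\sum_{i=1}^n\bigl((c_i+\tfrac12s_i)x_{i1}+c_ix_{i2}\bigr)+4x_{A1}+3x_{A2}+(W-1)x_{B1}\le b.$$

The last coefficient is $\gamma=\min\{(b-\ell(x))/x_{B2}:x\in S,\ x_{B2}>0\}$. The minimum is attained at a vertex of $PS$.

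Let $x\in S$ have $x_{B2}=t>0$, so that $x_{B1}=0$. Let $u_i$ be the weight that $x$ uses in set $i$. A set $i\le n$ contributes at most $(c_i+u_i)/2$ to $\ell(x)$, with equality iff one of its variables equals 1. Set $A$ contributes at most $(5+u_A)/2$, with equality iff $x_{A2}=1$. These sets use total weight at most $b-t$. Hence

$$\ell(x)\le\frac12\Bigl(\sum_{i=1}^nc_i+5+b-t\Bigr)=b-\frac{W-3+t}{2},$$

and therefore

$$\frac{b-\ell(x)}{t}\ge\frac{W-3+t}{2t}\ge\frac{W-2}{2}.$$

Equality holds throughout iff $x_{A2}=x_{B2}=1$, each set $i\le n$ has a variable equal to 1, and (1) is tight. For such a point, tightness of (1) means $\sum_i s_ix_{i1}=W$. So $\gamma=(W-2)/2$ iff the SUBSET SUM instance has a solution. □

## 5. Fixed values under general support constraints

Theorem 3 of DJN says that a sequentially lifted cover inequality for CKP can always be obtained with all fixed variables at 0. Their Example 7 shows that this can fail under a cardinality constraint. In this section we find the exact dividing line. The positive side includes overlapping special ordered sets, as studied by Fischer and Pfetsch (2018).

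Let $\mathcal I$ be a family of subsets of a finite set $N$ that contains all singletons and is closed under taking subsets. For data with $0<a_j\le b$, we now let

$$S=\{x\in[0,1]^N:ax\le b,\ \operatorname{supp}(x)\in\mathcal I\}.$$

CKP is the case in which $\mathcal I$ consists of the stable sets of a disjoint union of cliques.

**DEFINITION 3.** Let $C$ and $Q$ be disjoint, with $C\cup Q\in\mathcal I$, and let $\tilde x\in[0,1]^N$ have support $Q$. For $L\supseteq C$ put

$$S_L=\{x\in S:x_j=\tilde x_j\ \text{for all }j\notin L\},\qquad b_L=b-\sum_{j\notin L}a_j\tilde x_j.$$

If $0<b_C<a(C)$, we call $\sum_{j\in C}a_jx_j\le b_C$ a *cover inequality*.

Let $\sum_{j\in L}\alpha_jx_j\le\beta$ be valid for $S_L$, and let $r\notin L$. Let $\Gamma$ be the closed interval of all $\gamma$ for which

$$\sum_{j\in L}\alpha_jx_j+\gamma x_r\le\beta+\gamma\tilde x_r$$

is valid for $S_{L\cup\{r\}}$. The variable $x_r$ *can be lifted* if $\Gamma$ is nonempty and has a finite endpoint, and it then receives such an endpoint as its coefficient. A *sequentially lifted cover inequality* is the result of such steps leading from $L=C$ to $L=N$. □

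This is the lifting rule of DJN, with validity required on the sets $S_L$.

**THEOREM 4.** *The following statements are equivalent.*

(a) *$\mathcal I$ is the family of stable sets of a graph on $N$.*

(b) *For all data $a,b$, every sequentially lifted cover inequality is a positive multiple of one obtained with $Q=\emptyset$.*

*Under (a), one may use the cover $C\cup Q$ and keep the order of the remaining variables.*

PROOF. Assume (a). We claim that at every stage of the lifting:

(i) $\beta=b_L$, and $\alpha_j=a_j$ for $j\in L\cap(C\cup Q)$;

(ii) no element of $L$ is adjacent to an element of $Q-L$.

Both statements hold for $L=C$. Let $x_r$ be lifted next.

If $r\notin Q$, then (i) is unaffected. Since $\Gamma\ne\mathbb R$, some point of $S_{L\cup\{r\}}$ has $x_r>0$. Its support contains $Q-L$, so (ii) is preserved.

If $r\in Q$, then (ii) is preserved because $Q$ is stable. For (i), we must show that $x_r$ receives the coefficient $a_r$. Consider the point with

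$$x_r=\tilde x_r+\varepsilon,\qquad x_j=\frac{b_C-a_r\varepsilon}{a(C)}\ \ (j\in C),\qquad x_j=\tilde x_j\ \text{ otherwise}.$$

It lies in $S_{L\cup\{r\}}$ when $|\varepsilon|$ is small and $x_r\le1$. By (i), it has $\sum_{j\in L}\alpha_jx_j=b_L-a_r\varepsilon$. Thus $(\gamma-a_r)\varepsilon\le0$ for all $\gamma\in\Gamma$. If $\tilde x_r<1$, both signs of $\varepsilon$ are allowed, and the coefficient must be $a_r$. If $\tilde x_r=1$, we obtain $\Gamma\subseteq[a_r,\infty)$, and it remains to show that $a_r\in\Gamma$.

Let $x\in S_{L\cup\{r\}}$, and put $b'=b_L+a_r(1-x_r)$. Then $b'\ge b_L>0$ and $\sum_{j\in L}a_jx_j\le b'$. The point that equals $(b_L/b')x$ on $L$ and $\tilde x$ elsewhere satisfies the knapsack constraint, and its support is stable by (ii). So it lies in $S_L$, and the current inequality gives $\sum_{j\in L}\alpha_jx_j\le b'$. This says that $a_r\in\Gamma$, and the claim is proved.

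The final inequality is therefore $\alpha x\le b$, with $\alpha_j=a_j$ on $C\cup Q$, and $a(C\cup Q)>b$. Now start from the cover $C\cup Q$, fix all other variables at 0, and lift them in their original order. Suppose that the coefficients so far agree with $\alpha$. Let $\Gamma'$ be the interval of the next variable $x_r$, and let $\Gamma$ be its interval in the original process.

Since $\alpha x\le b$ is valid, $\alpha_r\in\Gamma'$. The set on which the original step required validity is contained in the set used now, and on the smaller set the two inequalities coincide. Hence $\Gamma'\subseteq\Gamma=(-\infty,\alpha_r]$. As $\Gamma'$ is unbounded below, $x_r$ again receives $\alpha_r$. This proves (b).

For the converse we extend Example 7 of DJN. If (a) fails, there is an inclusion-minimal set $D\notin\mathcal I$ with $|D|\ge3$. Write $D=\{e,f\}\cup Q$, where $|Q|=|D|-2=k$. Let

$$a_e=5,\qquad a_f=2,\qquad a_j=4\ \ (j\in Q),\qquad a_j=1/|N|\ \ (j\notin D),\qquad b=4k+3.$$

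Fix the variables of $Q$ at 1 and take $C=\{e\}$. The cover inequality is $5x_e\le3$. Lifting $x_f$ gives $5x_e+3x_f\le3$, because $x_f>0$ forces $x_e=0$. We claim that lifting the variables of $Q$ then gives

$$5x_e+3x_f+5\sum_{j\in Q}x_j\le5k+3.\tag{19}$$

Inequality (19) holds for all points of $S$ supported in $D$. This is clear if $x_e=0$. Otherwise one of the other $k+1$ variables is 0, and the left-hand side equals $ax+x_f+x(Q)\le b+k$. Moreover, for each $r\in Q$, the incidence vector of $D-r$ is feasible and tight for (19). So $\Gamma=[5,\infty)$ at each of these steps, as claimed.

Lift the remaining variables from 0 to obtain $\alpha x\le\beta$, with $\beta=5k+3$. On $D$, the ratios $\alpha_j/a_j$ are $1$, $3/2$, and $5/4$, whereas $1<\beta/b<5/4$. A positive multiple of an inequality obtained with all fixed variables at 0 has $\alpha_j/a_j=\beta/b$ on its cover. That cover must meet $D$, since $a(N-D)<b$. So (b) fails. □

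## 6. Extensions and further research

Theorem 1 turns any proper cover into a facet, but it does not say which cover to choose. Separation of (16) is NP-complete (Del Pia et al. 2022). A natural approach is to keep the existing methods for finding violated inequalities (16), and to replace each one by the facet that dominates it. We have not tested this computationally.

Two structural questions remain. Theorem 2(b) lists the anchored facets only under (15), and we do not have a complete list without that condition. Also, we have not derived the third pack family of Del Pia et al. (2022). Extending it to general covers appears to require lifting functions whose ramps have more than one slope.

## References

Angulo, A., D. Espinoza, R. Palma. 2015. Sequence independent lifting for mixed knapsack problems with GUB constraints. *Math. Programming* **154** 55–80.

Beale, E. M. L., J. A. Tomlin. 1970. Special facilities in a general mathematical programming system for nonconvex problems using ordered sets of variables. J. Lawrence, ed. *Proc. Fifth Internat. Conf. Oper. Res.* Tavistock Publications, 447–454.

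Chen, W.-K., Y.-H. Dai. 2018. On the complexity of sequentially lifting cover inequalities for the knapsack polytope. arXiv:1811.10010.

de Farias, I. R., Jr., E. L. Johnson, G. L. Nemhauser. 2002. Facets of the complementarity knapsack polytope. *Math. Oper. Res.* **27** 210–226.

de Farias, I. R., Jr., E. Kozyreff, M. Zhao. 2014. Branch-and-cut for complementarity-constrained optimization. *Math. Programming Comput.* **6** 365–403.

Del Pia, A., J. Linderoth, H. Zhu. 2022. New classes of facets for complementarity knapsack problems. arXiv:2203.02873.

Fischer, T., M. E. Pfetsch. 2018. Branch-and-cut for linear programs with overlapping SOS1 constraints. *Math. Programming Comput.* **10** 33–68.

Garey, M. R., D. S. Johnson. 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness.* W. H. Freeman.

Gu, Z., G. L. Nemhauser, M. W. P. Savelsbergh. 1999. Lifted flow cover inequalities for mixed 0–1 integer programs. *Math. Programming* **85** 439–467.

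Gu, Z., G. L. Nemhauser, M. W. P. Savelsbergh. 2000. Sequence independent lifting in mixed integer programming. *J. Combin. Optim.* **4** 109–129.

Ibaraki, T. 1980. Approximate algorithms for the multiple-choice continuous knapsack problem. *J. Oper. Res. Soc. Japan* **23** 28–62.

Ibaraki, T., T. Hasegawa, K. Teranaka, J. Iwase. 1978. The multiple-choice knapsack problem. *J. Oper. Res. Soc. Japan* **21** 59–94.

Marchand, H., L. A. Wolsey. 1999. The 0–1 knapsack problem with a single continuous variable. *Math. Programming* **85** 15–33.

Wolsey, L. A. 1977. Valid inequalities and superadditivity for 0–1 integer programs. *Math. Oper. Res.* **2** 66–77.

Zemel, E. 1989. Easily computable facets of the knapsack polytope. *Math. Oper. Res.* **14** 760–764.
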